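# Uniform Welfare Comparisons of Learning Biases: Binary States and Single-Peaked Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frick, Iijima, and Ishii rank learning biases by an efficiency index. With two states and i.i.d. signals from a finite set, their ranking governs welfare in each non-trivial finite decision problem, after an unspecified number of signals that depends on the problem. We extend the index to a profile. For generic pairs of biases, the profiles determine exactly when one sample size works for all decision problems. Under the hypotheses of the original theorem, they also give an explicit bound on the required sample size, generically sharp to first order, and a generically necessary and sufficient condition for the ranking to cover compact decision problems. For any finite number of states, we characterize the uniform ranking over single-peaked problems, again generically. A three-state example shows that this characterization does not extend to all problems.

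## 1 Introduction

### 1.1 Motivation and Overview

People misread evidence in systematic ways (Benjamin, 2019), and one would like to know which misreadings cost the most. Frick, Iijima, and Ishii (2021, 2024), henceforth FII, answer this question for agents who see many signals. Suppose there are two states and two biased agents who both learn the state in the limit. FII's main theorem says that the agent with the higher *learning efficiency index* earns a strictly higher objective payoff in each non-trivial finite decision problem $A$, once the number of signals exceeds some $T^*(A)$.

The theorem does not say how large $T^*(A)$ is. Nor does it say whether the ranking ever holds in all problems at once, which is what an observer needs if she does not know the agents' problem. It also excludes infinite choice sets. This paper settles these three questions for two states and generic pairs of biases.

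**Illustrative example: Underreaction.** A binary signal matches the state with probability $0.8$. Agent 1 multiplies every log-likelihood ratio by $0.17$. Agent 2 uses the factor $0.27$ for good news and $0.17$ for bad news, the experimental estimates that FII quote from Mobius et al. (2014). Because agent 1's distortion is symmetric, FII's theorem ranks her above agent 2.

*Required number of signals:* Consider all problems in which the optimal act changes only at log-likelihood ratios in $[-\kappa,\kappa]$. Evaluating our formula numerically, the ranking needs about $25\kappa$ signals to hold across these problems when $\kappa$ is large. So no sample size suffices for all problems.

*Infinite choice sets:* In finite problems, every symmetric distortion eventually beats every asymmetric one that learns the state. We show that this remains true in all compact problems if and only if the symmetric factor is at least $1/2$.

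**Overview.** Section 3 defines *efficiency profiles* $w^1(z)$ and $w^2(z)$. They measure the cost of each agent's mistakes in a bet whose cutoff grows at rate $z$ with the sample size. FII's results compare the profiles at $z=0$. With two states, we prove the following.

- Generically, agent 1 is weakly better off in all problems beyond a common sample size if and only if her profile is higher everywhere (Theorem 1). Neither agent needs to learn the state.
- Under FII's hypotheses, their conclusion holds with an explicit $T^*(A)$. Generically, the worst-case requirement is $\kappa/\rho+o(\kappa)$, where $\rho$ is the distance from zero to the first reversal of the profiles (Theorem 2).
- Under the same hypotheses, and generically, their conclusion extends to all compact problems if and only if $w^1(z)$ exceeds $\min\{w^2(z),w^2(0)\}$ everywhere (Theorem 3).

Section 4 allows any finite number of states. Theorem 4 characterizes the uniform ranking, for generic pairs, over single-peaked problems. These include all concave problems with a scalar action. Proposition 2 shows that the restriction cannot be removed from that theorem.

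### 1.2 Related Literature

The closest work is FII, whose model we use. Our comparisons and numbered references are to their March 2021 version. There, footnote 9 anticipates that $T^*(A)$ can be bounded, and footnote 5 notes that finiteness of $A$ matters. Li and Liu (2026) rank biases when agents choose when to stop sampling. They find overreaction more costly than underreaction at small sampling costs, whereas in our Proposition 1 the costly distortion is underreaction.

For correctly specified agents, Moscarini and Smith (2002) rank experiments with a problem-dependent sample size, and Azrieli (2014) introduces the uniform order. Mu, Pomatto, Strack, and Tamuz (2021) characterize that order generically for two states using Rényi divergences, and bound the sample size. Farooq et al. (2024) treat more states. Theorem 1 takes the corresponding step for biased agents. Those results do not apply here, because our agents see the same experiment and use it suboptimally.

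Several of our tools are known. The reduction of two-state problems to bets underlies Schervish (1989) and Ehm et al. (2016), and we use it in a form close to de Oliveira, Ishii, and Lin (2021). Chen (2025) links two-act and quasi-concave problems for correctly specified agents. Aubrun and Nechita (2009) use large deviations to compare the tails of sums at all thresholds, and Boroumand and Guillén i Fàbregas (2022) study error exponents of misspecified likelihood ratio tests. Our genericity arguments use definable sets, in the spirit of Blume and Zame (1994).

## 2 Setting

The state lies in a finite set $\Theta$ and has a full-support prior $p_0$. In state $\theta$, signals $x_1,\dots,x_T$ are i.i.d. with full-support distribution $\mu_\theta$ on a finite set $X$. The $\mu_\theta$ are distinct. Let $N=|X|$ and $\underline\mu=\min_{\theta,x}\mu_\theta(x)$.

Agent $i\in\{1,2\}$ perceives likelihoods $\hat\mu^i_\theta\in\mathbb R^X_{++}$, which need not sum to one. Her posterior is proportional to $p_0(\theta)\prod_t\hat\mu^i_\theta(x_t)$. We assume that $\hat\mu^i_\theta/\hat\mu^i_{\theta'}$ is nonconstant for $\theta\ne\theta'$, and write $j$ for the other agent. Let $\mathrm{KL}(\nu,\mu)=\sum_x\nu(x)\log(\nu(x)/\mu(x))$. Agent $i$ is ***consistent*** if $\mathrm{KL}(\mu_\theta,\hat\mu^i_\theta)<\mathrm{KL}(\mu_\theta,\hat\mu^i_{\theta'})$ for all $\theta\neq\theta'$.

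A ***decision problem*** is a nonempty compact set $A\subset\mathbb R^\Theta$ of acts. It is ***non-trivial*** if no act is best in every state. Each agent picks an act that is optimal at her posterior. Ties are broken by a common rule that depends only on the posterior, and our results hold for every such rule. ***Welfare*** $W^i_T(A)$ is agent $i$'s expected payoff under $p_0$ and $\mu$.

For $R\subseteq\Delta(X)$, put
$$K_\theta(R)=\inf_{\nu\in R}\mathrm{KL}(\nu,\mu_\theta),\qquad K_\theta(\emptyset)=\infty .$$
A statement holds ***generically*** if, for each $\mu$, the pairs $(\log\hat\mu^1,\log\hat\mu^2)$ that satisfy its hypotheses but violate its conclusion lie in a closed set of Lebesgue measure zero.

## 3 Welfare Rankings: Binary States

Let $\Theta=\{0,1\}$ and $\ell^i=\log(\hat\mu^i_1/\hat\mu^i_0)$. Agent $i$'s choice is a function $a(S^i_T)$ of her perceived evidence $S^i_T=\sum_t\ell^i(x_t)$.

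### 3.1 Efficiency Profiles

Write $z^\pm=\max\{\pm z,0\}$ and
$$I^{i+}_\theta(z)=K_\theta\{\nu:\nu\cdot\ell^i\ge z\},\qquad I^{i-}_\theta(z)=K_\theta\{\nu:\nu\cdot\ell^i\le z\}.$$

**Definition 1.** Agent $i$'s ***efficiency profile*** against agent $j$ is
$$w^i(z)=\min\big\{I^{i-}_1(z)+I^{j+}_1(z)+z^+,\;\; I^{i+}_0(z)+I^{j-}_0(z)+z^-\big\}.$$

To interpret this, let the ***bet with cutoff $k$*** be the act whose prior-weighted payoff is $e^{-k^+}$ in state 1 and $-e^{-k^-}$ in state 0. An agent prefers it to the zero act when her evidence exceeds $k$. Offer the bet with cutoff $Tz$ to both agents, and give them independent samples, which changes neither agent's welfare. Then $w^i(z)$ is the decay rate of the expected cost of the mistakes that $i$ makes and $j$ avoids. Shared mistakes must be netted out, because at extreme cutoffs even consistent agents may both err with probability near one.

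Let
$$E=\{\min\ell^1,\max\ell^1,\min\ell^2,\max\ell^2\},\qquad Z=(\min E,\max E)\setminus E.$$
Both profiles are bounded and continuous on $Z$, and infinite outside $[\min E,\max E]$. The next condition is used in Theorems 2 and 3.

**Assumption 1.** $0\in Z$ and $w^1(0)>w^2(0)>0$.

If both agents are consistent, then $0\in Z$ and $w^i(0)=\min\{I_1^{i-}(0),I_0^{i+}(0)\}>0$, which is FII's index. Assumption 1 is then exactly the hypothesis of their Theorem 1. Substitution shows that it also covers all three cases of their Theorem 2, which concerns agents who mislearn.

### 3.2 Uniform Ranking

Define
$$\gamma=\inf_{z\in Z}\,[w^1(z)-w^2(z)],\qquad \eta_T=4N^2\log(eT/\underline\mu).$$
Say that choices are ***constant*** if both agents pick one and the same act after every signal sequence.

**Theorem 1.** *Let $\Theta=\{0,1\}$.*

1. *If $\gamma>0$ and $T\gamma>2\eta_T$, then $W^1_T(A)\ge W^2_T(A)$ for every decision problem $A$. The inequality is strict unless choices are constant.*
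2. *If $\gamma<0$, then for every large $T$ there is a two-act problem $A$ with $W^1_T(A)<W^2_T(A)$.*
3. *Generically, $\gamma\ne0$.*

The proof writes the welfare gap in any problem as a nonnegative combination of gaps in bets. It then estimates each agent's costs to within a factor $e^{\eta_T}$, uniformly over cutoffs.

FII show that their static and dynamic rankings can conflict. Theorem 1 yields a conflict in which neither ranking involves a problem-dependent sample size.

**Example 1 (A harmful correction).** There are three signals: good, bad, and rare. Their probabilities are $\mu_1=(0.8-8\varepsilon,\,0.2,\,8\varepsilon)$ and $\mu_0=(0.2-\varepsilon,\,0.8,\,\varepsilon)$. Both agents perceive likelihood ratio $8$ for the good signal and $1/2$ for the bad one. Agent 2 correctly perceives ratio $8$ for the rare signal, while agent 1 perceives $1/2$. Both are consistent for small $\varepsilon$. At $T=1$, agent 2 is weakly better off in every problem, and strictly so in the bet with cutoff $0$.

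Write $z=(4y-1)\log2$ with $y\in(0,1)$, and let $\mathrm{kl}$ denote KL divergence between Bernoulli distributions. As $\varepsilon\to0$, the two terms of either profile converge uniformly to $\mathrm{kl}(y,0.8)+z^+$ and $\mathrm{kl}(y,0.2)+z^-$. The first exceeds the second by $\log 2$. So for small $\varepsilon>0$ the state-0 terms determine both profiles, and
$$w^1(z)-w^2(z)=\phi(y,0.2-\varepsilon)-\phi(y,0.2),\qquad \phi(y,p)=\operatorname{sgn}(y-p)\,\mathrm{kl}(y,p).$$
The function $\phi$ is continuous on $[0,1]\times(0,1)$ and strictly decreasing in $p$, so $\gamma>0$. Beyond a fixed sample size, correcting agent 1's reading of the rare signal therefore hurts her in every problem in which choices are not constant. ▲

### 3.3 The Required Number of Signals

Let $\kappa(A)$ be the infimum of the $\kappa\geq0$ such that $a(\cdot)$ is constant on $(\kappa,\infty)$ and on $(-\infty,-\kappa)$. It is finite for finite $A$. Let $T^*(\kappa)$ be the least sample size from which $W^1_T(A)\ge W^2_T(A)$ holds for all $A$ with $\kappa(A)\le\kappa$. Define
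$$\gamma(r)=\inf_{z\in Z,\,|z|\le r}[w^1(z)-w^2(z)],$$
$$\underline\rho=\sup\{r:\gamma(r)>0\},\qquad \overline\rho=\inf\{|z|:z\in Z,\ w^1(z)<w^2(z)\}.$$

**Theorem 2.** *Let $\Theta=\{0,1\}$ and suppose Assumption 1 holds. Then $0<\underline\rho\le\overline\rho\le\infty$, and:*

1. *For any $r\in(0,\underline\rho)$ and any decision problem $A$, we have $W^1_T(A)\ge W^2_T(A)$ whenever*
$$Tr\ge\kappa(A)+1\quad\text{and}\quad T\gamma(r)>2\eta_T.$$
*The inequality is strict unless choices are constant.*
2. *With the convention $1/\infty=0$,*
$$1/\overline\rho\le\liminf_{\kappa\to\infty}T^*(\kappa)/\kappa\le\limsup_{\kappa\to\infty}T^*(\kappa)/\kappa\le1/\underline\rho.$$
3. *Generically, $\underline\rho=\overline\rho$.*

Since $0\in Z$, choices in a non-trivial problem are not constant for large $T$. Part 1 thus contains the statements of FII's Theorems 1 and 2 and adds an explicit threshold. The threshold does not depend on the number of acts.

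**Underreaction:** In the illustrative example, agent $i$ accepts the bet with cutoff $Tz$ when the frequency of good news exceeds $y^i$, where
$$y^1=\frac12+\frac{z}{0.34\log4},\qquad y^2=\frac{0.17+z/\log4}{0.44}.$$
For $|z|\le0.05$, we have $w^i(z)=\min\{\mathrm{kl}(y^i,0.8)+z^+,\mathrm{kl}(y^i,0.2)+z^-\}$. Numerically, the profiles cross once on this interval, at $z\approx0.040$. This gives the factor $25$.

### 3.4 Compact Decision Problems

A single compact problem can contain bets with arbitrarily large cutoffs. Agent 1's losses on these bets matter only if they outweigh her gains on bets with bounded cutoffs. This leads to the margin
$$\beta=\inf_{z\in Z}\big[w^1(z)-\min\{w^2(z),w^2(0)\}\big].$$

**Theorem 3.** *Let $\Theta=\{0,1\}$ and suppose Assumption 1 holds.*

1. *If $\beta>0$, then for each non-trivial compact $A$ we have $W^1_T(A)>W^2_T(A)$ for all large $T$.*
2. *If $\beta<0$, there is a compact $A$ with $W^1_T(A)<W^2_T(A)$ for infinitely many $T$.*
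3. *Generically, $\beta\neq0$.*

For an application, let $\ell=\log(\mu_1/\mu_0)$. Following FII, call $\ell^i=c\ell$ a ***Phillips–Edwards bias*** with power $c>0$. Let $\lambda\in(0,1)$ minimize $\sum_x\mu_0(x)^\lambda\mu_1(x)^{1-\lambda}$, and denote the minimum by $e^{-w^*}$. FII show that the index of a consistent bias is at most $w^*$, with equality exactly for Phillips–Edwards biases (their Remark 2, Section 3.3, and Proposition 3). In finite problems, these biases therefore eventually beat all other consistent biases, whatever the power. In compact problems there is a critical power.

**Proposition 1.** *Let $\ell^1=c\ell$ with $c>0$, and let agent 2 have a consistent bias that is not Phillips–Edwards. Then Assumption 1 holds.*

1. *If $c\ge\max\{\lambda,1-\lambda\}$, then $\beta>0$.*
2. *If $c<\max\{\lambda,1-\lambda\}$, then $\beta<0$ whenever $\ell^2$ is close enough to $\ell$.*

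For symmetric signals, $\lambda=1/2$.

## 4 Extension: General States

Let $\Theta$ be any finite set. A problem is ***single-peaked*** if its acts can be linearly ordered so that $p\cdot a'\ge\min\{p\cdot a,p\cdot a''\}$ for all beliefs $p$ and all $a<a'<a''$. Every two-act problem qualifies. So does the choice of an action from a compact interval when payoffs are continuous and concave in each state.

Let $f^i_\theta(\nu)=\nu\cdot\log\hat\mu^i_\theta$. Given signs $\sigma\in\{+,-\}^\Theta$ and exponents $u\in\mathbb R^\Theta$, consider the bet with prior-weighted payoffs $\sigma_\theta e^{Tu_\theta}$. For large $T$, agent $i$'s choice at empirical distribution $\nu$ is governed by the sign of
$$h^i(\nu)=\max_{\theta:\sigma_\theta=+}[u_\theta+f^i_\theta(\nu)]-\max_{\theta:\sigma_\theta=-}[u_\theta+f^i_\theta(\nu)],\tag{1}$$
where $\max\emptyset=-\infty$. Definition 1 becomes
$$w^i(\sigma,u)=\min_\theta\Big[K_\theta\{\sigma_\theta h^i\le0\}+K_\theta\{\sigma_\theta h^j\ge0\}-u_\theta\Big].\tag{2}$$

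**Theorem 4.** *For any finite $\Theta$, the following are generically equivalent:*

1. *$w^1(\sigma,u)\ge w^2(\sigma,u)$ for all $(\sigma,u)$.*
2. *There is $T^*$ such that $W^1_T(A)\ge W^2_T(A)$ for all $T\ge T^*$ and all single-peaked $A$.*
3. *For infinitely many $T$, $W^1_T(A)\ge W^2_T(A)$ for all two-act $A$.*

With three states, other problems can behave differently.

**Proposition 2.** *For $|\Theta|=3$, there are a true signal structure and a nonempty open set of pairs of consistent biases with the following property. For almost every pair in the set, all three statements of Theorem 4 hold, yet for every large $T$ some three-act problem has $W^1_T(A)<W^2_T(A)$.*

The third act is optimal only on an exponentially thin set of beliefs. Agent 1 can reach this set and agent 2 cannot.

## 5 Concluding Remarks

With two states, one pair of profiles governs three rankings. Its value at zero gives FII's ranking over finite problems, the margin $\beta$ gives the ranking over compact problems, and the margin $\gamma$ gives the uniform ranking.

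Two questions remain open. First, we do not resolve the non-generic ties $\gamma=0$ and $\beta=0$, where subexponential terms may matter. Second, we do not characterize the uniform ranking over all problems with three or more states. Proposition 2 shows that it needs conditions beyond those of Theorem 4.

## A Proofs

### A.1 Preliminaries

A *type* is an empirical distribution of $T$ signals. For any set $B$ of types, Theorems 11.1.1 and 11.1.4 of Cover and Thomas (2006) give
$$(T+1)^{-N}e^{-TK_\theta(B)}\le\mathbb P_\theta(B)\le(T+1)^Ne^{-TK_\theta(B)}.\tag{3}$$

Through Section A.4, $\Theta=\{0,1\}$. The function $I^{i+}_\theta$ is convex and lower semicontinuous. It is bounded and continuous on $(-\infty,\max\ell^i]$ and infinite beyond. The symmetric statement holds for $I^{i-}_\theta$.

For a half-line $H$ equal to $(k,\infty)$ or $[k,\infty)$, let
$$G^i(H)=e^{-k^+}\mathbb P_1(S^i_T\notin H)\,\mathbb P_1(S^j_T\in H)+e^{-k^-}\mathbb P_0(S^i_T\in H)\,\mathbb P_0(S^j_T\notin H).$$
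Suppose both agents accept the bet with cutoff $k$ exactly on $H$. By the identity $x-y=x(1-y)-y(1-x)$, this bet contributes $G^2(H)-G^1(H)$ to $W^1_T-W^2_T$.

Let $\mathcal S_T$ be the finite set of values that $S^1_T$ or $S^2_T$ can take. Call $H$ *active* if it contains some but not all of $\mathcal S_T$. If $H$ is not active, then $G^1(H)=G^2(H)=0$.

**Lemma 1.** *Fix $A$, $T$, and a grid $s_0<\dots<s_L$ containing $\mathcal S_T$. There are weights $m_l\ge0$ and half-lines $H_l$ with endpoints $k_l\in[s_{l-1},s_l]$ such that*
$$W^1_T(A)-W^2_T(A)=\sum_{l=1}^Lm_l\,[G^2(H_l)-G^1(H_l)].\tag{4}$$
*The payoff $a_1(\cdot)$ is nondecreasing, $a_0(\cdot)$ is nonincreasing, and $m_l=\max_\theta p_0(\theta)|a_\theta(s_l)-a_\theta(s_{l-1})|$. If $m_l>0$, then $|k_l|\le\kappa(A)$.*

*Proof.* For $s<s'$, put $d_1=p_0(1)[a_1(s')-a_1(s)]$ and $d_0=p_0(0)[a_0(s)-a_0(s')]$. Optimality at $s$ and $s'$ gives $e^sd_1\le d_0\le e^{s'}d_1$. Hence $d_0,d_1\ge0$, and
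$$(d_1,d_0)=\max\{d_0,d_1\}\,(e^{-k^+},e^{-k^-})$$
for some $k\in[s,s']$. Apply this to consecutive grid points, and choose $H_l$ to contain $s_l$ but not $s_{l-1}$. On the grid, $a(s)$ equals $a(s_0)$ plus the weighted sum of the bets with $s\in H_l$. This gives (4).

Suppose $m_l>0$ and $k_l>\kappa(A)$. Then $a(s_l)$ is also chosen at points of $(\kappa(A),k_l)$, where it is strictly worse than $a(s_{l-1})$, a contradiction. The case $k_l<-\kappa(A)$ is symmetric. □

**Lemma 2.** *If $H$ is active with endpoint $k$, there is $z\in Z$ with $|Tz-k|\le1$ and*
$$|\log G^i(H)+Tw^i(z)|\le\eta_T\qquad(i=1,2).$$
*If $k/T\in Z$, then $H$ is active and one may take $z=k/T$.*

*Proof.* The set $\mathcal S_T$ contains $TE$ and has the same minimum and maximum. So $H$ is active if $k/T\in Z$. Otherwise, move the endpoint of an active $H$ slightly to a point $Tz\notin\mathcal S_T$ without changing $H\cap\mathcal S_T$. Then $z\in Z$.

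Write $\Lambda=\log(eT/\underline\mu)$. If $z>\max\ell^i$, then $\mathbb P_\theta(S^i_T\in H)=0$ and $I^{i+}_\theta(z)=\infty$. If $z<\max\ell^i$, we claim that
$$|\log\mathbb P_\theta(S^i_T\in H)+TI^{i+}_\theta(z)|\le(N+N^2)\Lambda.\tag{5}$$
The upper bound on the probability follows from (3).

For the lower bound, let $\nu$ attain $I^{i+}_\theta(z)$ and let $x^*$ maximize $\ell^i$. Round every other coordinate of $\nu$ down to a multiple of $1/T$, and give the remainder to $x^*$. If some non-maximizing signal still has positive mass, move a further $1/T$ from it to $x^*$. The resulting type $\nu'$ satisfies $\nu'\cdot\ell^i>z$ and $|\nu'(x)-\nu(x)|\le N/T$ for all $x$.

Over a step of length at most $1/T$ in $[0,1]$, the function $y\log y$ changes by at most $(1+\log T)/T$. Hence $T|\mathrm{KL}(\nu',\mu_\theta)-\mathrm{KL}(\nu,\mu_\theta)|\le N^2\Lambda$, and (3) gives (5). The same reasoning relates $\mathbb P_\theta(S^i_T\notin H)$ to $I^{i-}_\theta(z)$.

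Each term of $G^i$ has two probability factors, and $|k^\pm-Tz^\pm|\le1$. The total error is therefore at most $2(N+N^2)\Lambda+1+\log2\le4N^2\Lambda$. □

### A.2 Proof of Theorems 1–3, Parts 1 and 2

**Theorem 1.** If $T\gamma>2\eta_T$, Lemma 2 gives $G^2(H)>G^1(H)$ for every active $H$. Apply (4) with grid $\mathcal S_T$. Every $H_l$ is then active, and some $m_l$ is positive unless choices are constant. This proves part 1.

If $w^1(z)<w^2(z)$ at some $z\in Z$, Lemma 2 shows that the bet with cutoff $Tz$ has $G^1>G^2$ for all large $T$. This proves part 2. □

**Theorem 2.** Continuity at $0\in Z$ gives $\underline\rho>0$, and $\underline\rho\le\overline\rho$ holds by definition. If $Tr\ge\kappa(A)+1$, every bet with positive weight in (4) is assigned a point with $|z|\le r$ by Lemma 2. Part 1 follows as in Theorem 1.

Since $\eta_T=o(T)$, part 1 gives $\limsup T^*(\kappa)/\kappa\le1/r$ for each $r<\underline\rho$. For the lower bound, take $z\in Z$ with $w^1(z)<w^2(z)$, and put $T=\lfloor\kappa/|z|\rfloor$. The bet with cutoff $Tz$ has $\kappa(A)\le\kappa$, and it strictly favors agent 2 when $\kappa$ is large. So $\liminf T^*(\kappa)/\kappa\ge1/|z|$. □

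**Theorem 3.** Suppose $\beta>0$ and $A$ is non-trivial. Then $a(\cdot)$ is nonconstant, so $a(-\bar s)\ne a(\bar s)$ for some $\bar s>0$. Apply Lemma 1 with grid $\mathcal S_T\cup\{\pm\bar s\}$. By monotonicity and telescoping, the total weight is bounded uniformly in $T$. The weight on cutoffs in $[-\bar s,\bar s]$ is bounded away from zero.

By Lemma 2 and Assumption 1, the bets with these cutoffs contribute at least $e^{-Tw^2(0)-o(T)}$ to (4). For any other active bet, with associated point $z$, there are two possibilities.

- If $w^1(z)\ge w^2(z)+\beta$, its contribution is nonnegative once $T\beta>2\eta_T$.
- Otherwise $w^1(z)\ge w^2(0)+\beta$, so $G^1\le e^{-T(w^2(0)+\beta)+\eta_T}$.

Thus (4) is positive for large $T$, which proves part 1.

Now suppose $\beta<0$, and pick $z\in Z$ with $w^1(z)<\min\{w^2(z),w^2(0)\}$. Then $z\neq0$. Given $T_1<T_2<\cdots$, let $b^n$ be the bet with cutoff $T_nz$, and set
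$$A=\Big\{\sum_{n\in J}2^{-n}b^n:J\subseteq\mathbb N\Big\}.$$
This set is compact, being a continuous image of $\{0,1\}^{\mathbb N}$. Each agent decides on each bet separately, accepting $b^n$ on a half-line $H_n$.

Choose $T_n$ recursively, large enough that $T_n|z|>T_{n-1}\max_{y\in E}|y|$ and that, at $T=T_n$,
$$2^{-n}[G^1(H_n)-G^2(H_n)]>\sum_{m<n}G^2(H_m)$$
however ties are broken. This is possible by Lemma 2: as $T=T_n\to\infty$, the left side is $e^{-Tw^1(z)+o(T)}$ and the right side is at most $e^{-Tw^2(0)+o(T)}$. The bets with $m>n$ are inactive at $T_n$. Hence $W^1_{T_n}(A)<W^2_{T_n}(A)$ for all $n$. □

### A.3 Proof of Theorems 1–3, Part 3

Call a set or function *definable* if it is described by a first-order formula in real constants, $+$, $\times$, $<$, and $\exp$. This structure is o-minimal (Wilkie, 1996). Cell decomposition and dimension theory (van den Dries, 1998, Chapters 3–4) then give two facts.

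- A definable set with empty interior has a closure of measure zero.
- A definable real function on a nonempty open set is continuous on some nonempty open subset.

The profiles, and hence $\gamma,\beta,\underline\rho,\overline\rho$, are definable in the perceived likelihoods. So it suffices to show that each exceptional set has empty interior.

The next lemma holds for any $\Theta$. Let each of $h^1,h^2$ be either a continuous real function on $\Delta(X)$, or identically $+\infty$ or $-\infty$. For $\delta\ge0$, define
$$U_\theta(\delta)=K_\theta\{h^1\le\delta\}+K_\theta\{h^2\ge-\delta\},\qquad V_\theta(\delta)=K_\theta\{h^1\ge\delta\}+K_\theta\{h^2\le-\delta\}.$$

**Lemma 3.** *$U_\theta$ is nonincreasing, $V_\theta$ is nondecreasing, and $U_\theta(\delta)\to U_\theta(0)$ as $\delta\downarrow0$. Moreover, for $\delta>0$:*

1. *If $0<U_\theta(0)<\infty$, then $U_\theta(\delta)<U_\theta(0)$.*
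2. *If $U_\theta(0)<\infty$ and $U_\theta(0)\le V_\theta(0)$, then $U_\theta(\delta)<V_\theta(\delta)$.*

*Proof.* The first sentence holds because the constraint sets are nested and compact, and $\mathrm{KL}(\cdot,\mu_\theta)$ is continuous. For part 1, take a minimizer in a positive summand of $U_\theta(0)$. A small step toward $\mu_\theta$ lowers the divergence and satisfies the relaxed constraint.

Part 2 follows from part 1 unless $U_\theta(0)=0$. In that case $h^1(\mu_\theta)\le0$, so $K_\theta\{h^1\ge\delta\}>0$. □

**Lemma 4.** *Suppose $z_n\in Z$, $z_n\to z$, and $w^i(z_n)\to\omega^i$ with $\omega^1\le\omega^2$. Arbitrarily close to the given biases and to $z$, there are biases with profiles $\tilde w^i$ and a point $\tilde z\in\tilde Z$ such that $\tilde w^1(\tilde z)<\tilde w^2(\tilde z)$. If $z\ne0$, one can also ensure that $\tilde w^i(0)=w^i(0)$, and that $\tilde w^1(\tilde z)$ is zero or less than $\omega^1$.*

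*Proof.* Pass to a subsequence along which, for each $i$, the point $z_n$ is always below, always inside, or always above $[\min\ell^i,\max\ell^i]$. Set $h^i$ equal to $+\infty$, $\nu\cdot\ell^i-z$, or $-\infty$, respectively. Then
$$\omega^1=\min\{U_1(0)+z^+,V_0(0)+z^-\},\qquad\omega^2=\min\{V_1(0)+z^+,U_0(0)+z^-\}.$$
Both are finite. After relabeling states if necessary, the first term attains $\omega^1$. Hence
$$U_1(0)\le V_1(0),\qquad U_1(0)+z\le U_0(0).\tag{6}$$

Take a small $\varepsilon>0$ and then a sufficiently small $\delta>0$. Let $\tilde z=z-\varepsilon$. Put $z^1=z+\delta$ and $z^2=z-\delta$, except that $z^i=z\mp\delta$ if $h^i\equiv\pm\infty$. Define
$$\tilde\ell^i=(\tilde z/z^i)\,\ell^i\ \text{ if }z\ne0,\qquad \tilde\ell^i=\ell^i+\tilde z-z^i\ \text{ if }z=0.$$
Then $\nu\cdot\tilde\ell^i-\tilde z$ has the sign of $\nu\cdot\ell^i-z^i$. Therefore
$$\tilde w^1(\tilde z)\le U_1(\delta)+\tilde z^+,\qquad\tilde w^2(\tilde z)=\min\{V_1(\delta)+\tilde z^+,\ U_0(\delta)+\tilde z^-\}.$$
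By (6) and Lemma 3, $U_1(\delta)<V_1(\delta)$ and $U_1(\delta)+\tilde z<U_0(\delta)$. So $\tilde w^1(\tilde z)<\tilde w^2(\tilde z)$. Since $\tilde z\notin\tilde E$ and $\tilde w^1(\tilde z)$ is finite, $\tilde z\in\tilde Z$.

If $z\neq0$, the rescaling leaves the profiles at zero unchanged. If $z>0$ or $U_1(0)>0$, then $U_1(\delta)+\tilde z^+<\omega^1$. Otherwise this bound is zero. □

Suppose $\gamma=0$. Applying Lemma 4 to a convergent subsequence of a minimizing sequence gives arbitrarily close pairs with $\gamma<0$.

Suppose Assumption 1 holds and $\beta=0$. A minimizing sequence yields $\omega^1=\min\{\omega^2,w^2(0)\}$. Its limit $z$ is nonzero, because $w^1(0)>w^2(0)$. As $w^2(0)>0$, Lemma 4 gives arbitrarily close pairs with $\beta<0$.

Finally, suppose Assumption 1 and $\underline\rho<\overline\rho$ hold on an open set. Choose a pair in it at which $1/(1+\overline\rho)$ is continuous. Since $\gamma(r)\le0$ for all $r>\underline\rho$, Lemma 4 applies with $|z|\le\underline\rho$. For every $\varepsilon>0$, it gives arbitrarily close pairs whose $\overline\rho$ is at most $|z|+\varepsilon$. This contradicts continuity. □

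### A.4 Proof of Proposition 1

FII's result gives $w^1(0)=w^*>w^2(0)>0$, so Assumption 1 holds. Let $\nu^*=e^{w^*}\mu_0^\lambda\mu_1^{1-\lambda}\in\Delta(X)$. The first-order condition for $\lambda$ is $\nu^*\cdot\ell=0$. For all $\nu$,
$$\mathrm{KL}(\nu,\mu_1)=\mathrm{KL}(\nu,\nu^*)+w^*-\lambda\,\nu\cdot\ell,\qquad \mathrm{KL}(\nu,\mu_0)=\mathrm{KL}(\nu,\nu^*)+w^*+(1-\lambda)\,\nu\cdot\ell .$$
So, against any opponent, the profile of an agent with power $c$ is at least
$$\min\{w^*-\lambda z/c+z^+,\ \ w^*+(1-\lambda)z/c+z^-\}.\tag{7}$$
If $c\ge\max\{\lambda,1-\lambda\}$, then (7) is at least $w^*$. Hence $\beta\ge w^*-w^2(0)>0$.

Suppose $c<\lambda$; the case $c<1-\lambda$ is symmetric. Since $\nu^*$ has full support, the first identity gives $I^{1-}_1(z)=w^*-\lambda z/c+O(z^2)$. Fix $z\in(0,c\,\mu_1\cdot\ell)$ with $I_1^{1-}(z)+z<w^*$. At $\ell^2=\ell$, we have $z\in Z$ and $I^{2+}_1(z)=0$. Applying (7) with power one,
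$$w^1(z)<w^*\le\min\{w^2(z),w^2(0)\}.$$
Changing $\ell^2$ by at most $\varepsilon$ in each coordinate keeps each $I^{2\pm}_\theta(y)$ between its original values at $y\pm\varepsilon$. Since $0$ and $z$ lie in $(\min\ell,\max\ell)$, the inequality $w^1(z)<\min\{w^2(z),w^2(0)\}$ persists for $\ell^2$ near $\ell$. □

### A.5 Proof of Theorem 4

**Step 1: Cells.** Allow $u\in[-\infty,\infty)^\Theta$, with at least one finite entry. Agent $i$'s *cell* of $\theta$ is the polytope $C^i_\theta\subseteq\Delta(X)$ on which $\theta$ maximizes $u_\theta+f^i_\theta$. Call it *full* if it has interior in the affine hull of $\Delta(X)$. The full cells cover $\Delta(X)$.

Say that the biases are in *general position* if, for each $i$ and $\theta$, any $N-1$ of the functionals $\nu(x)$ ($x\in X$) and $f^i_\theta-f^i_{\theta'}$ ($\theta'\ne\theta$) are linearly independent on $\{\nu:\sum_x\nu(x)=0\}$. This excludes the zeros of finitely many nonzero polynomials in the log-likelihoods, so it is generic.

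In general position, every nonempty cell is full or a single point. To see this, consider the constraints that bind at a relative interior point of the cell. They bind on the whole cell. If their gradients are independent, a small move makes them all strict, so the cell is full. Otherwise they include $N-1$ independent ones, so the cell is a point.

A *configuration* is a tuple $(\sigma,u,D^1,D^2)$, where $D^i\subseteq\Theta$ contains every state whose cell for agent $i$ is full and no state whose cell is empty. Define $h^i_D$ by restricting the maxima in (1) to $D^i$, and define $w^i_D$ by using these functions in (2). The set $\{\pm h^i_D\ge0\}$ is the union of the cells of the states in $D^i$ with sign $\pm$. If each $D^i$ contains all states with nonempty cells, then $w^i_D=w^i(\sigma,u)$.

Call a configuration *adverse* if $w^1_D\le w^2_D$ and $w^1_D<\infty$.

**Step 2: In general position, if no configuration is adverse, all three statements hold.** Statement 1 is immediate, and statement 2 implies statement 3. It remains to prove statement 2.

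Fix $T$ and a single-peaked $A$. List the acts that either agent ever chooses as $a^0<\dots<a^L$, and let $v^l_\theta=p_0(\theta)(a^l_\theta-a^{l-1}_\theta)$. If $a^m$ is optimal at a belief, single-peakedness makes the expected value of the increment $a^l-a^{l-1}$ nonnegative for $l\le m$ and nonpositive for $l>m$.

Each $v=v^l$ therefore comes with a partition of the types into sets $B^i_+$ and $B^i_-$, according to whether agent $i$ chooses some $a^m$ with $m\ge l$. It satisfies
$$\pm\sum_\theta v_\theta e^{Tf^i_\theta(\nu)}\ge0\quad\text{on }B^i_\pm .\tag{8}$$
Let $\sigma_\theta$ be the sign of $v_\theta$, counting zero as positive. Then $W^1_T(A)-W^2_T(A)$ is the sum over $l$ of $G^2-G^1$, where
$$G^i=\sum_\theta|v_\theta|\,\mathbb P_\theta(B^i_{-\sigma_\theta})\,\mathbb P_\theta(B^j_{\sigma_\theta}).$$

Suppose statement 2 fails. Then along some sequence $T\to\infty$ there are $v$ and partitions satisfying (8) with $G^1>G^2$. Normalize $\max_\theta|v_\theta|=1$. Pass to a subsequence along which:

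- $\sigma$ is constant;
- $T^{-1}\log|v_\theta|\to u_\theta\in[-\infty,0]$ for each $\theta$;
- each $B^i_\pm$ is always empty, in which case put $R^i_\pm=\emptyset$, or converges in Hausdorff distance to a compact set $R^i_\pm$.

By (8), every point of $R^i_\pm$ lies in a cell with sign $\pm$. Conversely, at an interior point of a full cell $C^i_\theta$, the state $\theta$ is the unique maximizer, because $f^i_\theta-f^i_{\theta'}$ is nonconstant. Types converging to that point eventually lie in $B^i_{\sigma_\theta}$. So $R^i_\pm$ contains all full cells with sign $\pm$.

The other nonempty cells are single points. Hence $D^i=\{\theta:\emptyset\neq C^i_\theta\subseteq R^i_{\sigma_\theta}\}$ defines a configuration with $R^i_\pm=\{\pm h^i_D\ge0\}$. By (3) and continuity of KL divergence, $-T^{-1}\log G^i\to w^i_D$. Thus $w^1_D\le w^2_D$.

Since $G^1>0$, there is a sign $s$ for which $R^1_s$ and $R^2_{-s}$ are both nonempty. A state with $u_\theta=0$ then contributes a finite term to $w^1_D$ or to $w^2_D$. So $w^1_D<\infty$ and the configuration is adverse, a contradiction.

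**Step 3: A condition under which all three statements fail.** Suppose that for some $\sigma$, some $u\in\mathbb R^\Theta$, and some $\theta^*$ with $\sigma_{\theta^*}=+$,
$$K_{\theta^*}\{h^1<0\}+K_{\theta^*}\{h^2>0\}-u_{\theta^*}<w^2(\sigma,u).\tag{9}$$
The left side is at least $w^1(\sigma,u)$, so statement 1 fails.

Offer the bet $v_\theta=\sigma_\theta e^{Tu_\theta}$. Agent $i$ accepts if $h^i>T^{-1}\log|\Theta|$ and rejects if $h^i<-T^{-1}\log|\Theta|$. By (3) and compactness, $\liminf(-T^{-1}\log G^2)\ge w^2(\sigma,u)$. Approximating points of the relatively open sets in (9) by types shows that $\limsup(-T^{-1}\log G^1)$ is at most the left side of (9). So $G^1>G^2$ for all large $T$, and statements 2 and 3 fail.

**Step 4: A pair with an adverse configuration is a limit of pairs satisfying (9).** Replace any infinite entries of $u$ by a large negative number. This changes no cell and keeps the configuration adverse. Let $\theta^*$ attain $w^1_D$. Reversing all signs leaves (2) unchanged, so assume $\sigma_{\theta^*}=+$. Define $U_\theta$ and $V_\theta$ from $h^1_D$ and $h^2_D$. Then $w^1_D=U_{\theta^*}(0)-u_{\theta^*}$ and $U_{\theta^*}(0)\le V_{\theta^*}(0)$.

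Form $u^1$ from $u$ by adding $\delta>0$ at the negative states of $D^1$ and subtracting $\delta$ outside $D^1$. Form $u^2$ by adding $\delta$ at the positive states of $D^2$ and subtracting $\delta$ outside $D^2$. Form $\tilde u$ from $u$ by adding $\varepsilon>0$ at $\theta^*$. Now perturb the biases by multiplying $\hat\mu^i_\theta$ by $e^{u^i_\theta-\tilde u_\theta}$, and evaluate (1) at $(\sigma,\tilde u)$.

No state outside $D^i$ ever attains the overall maximum. So the new $h^1$ has the sign of $h^1_D-\delta$, and the new $h^2$ has the sign of $h^2_D+\delta$. The left side of (9) is thus at most
$$U_{\theta^*}(\delta/2)-\tilde u_{\theta^*}\le w^1_D-\varepsilon .$$

On the right side of (9), the term for $\theta$ is $V_\theta(\delta)-\tilde u_\theta$ if $\sigma_\theta=+$, and $U_\theta(\delta)-\tilde u_\theta$ otherwise. For $\theta^*$, Lemma 3 gives $V_{\theta^*}(\delta)\ge V_{\theta^*}(\delta/2)>U_{\theta^*}(\delta/2)$. Every other term has lower limit at least $w^2_D\ge w^1_D$ as $\delta\downarrow0$. So (9) holds for each $\varepsilon$ and all small $\delta$.

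**Step 5: Conclusion.** The pairs that have an adverse configuration but never satisfy (9) form a definable set. By Step 4 it has empty interior, so its closure has measure zero. Every other pair in general position is covered by Step 2 or Step 3. □

### A.6 Proof of Proposition 2

Let $\Theta=\{1,2,3\}$. A signal is a pair $(y,y')\in\Theta^2$ with conditionally independent coordinates. In state $\theta$, the coordinate $y$ equals $\theta$ with probability $1/5$ and each other value with probability $2/5$. The coordinate $y'$ is uniform. For a large constant $M$, consider all pairs whose log-likelihoods differ by less than $0.01$, entry by entry, from
$$\log\hat\mu^1_\theta=-10\cdot\mathbf 1\{y=\theta\},\qquad\log\hat\mu^2_\theta=-\mathbf 1\{y=\theta\}+M\cdot\mathbf 1\{y'=\theta\}.$$
Both agents are consistent throughout this open set.

**Statement 1 of Theorem 4 holds.** Normalize $\max_\theta u_\theta=u_{\theta^*}=0$ and $\sigma_{\theta^*}=+$.

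First suppose that every negative state has $u_\theta<-11$. Then $h^1>0$ everywhere, so $w^2\le K_{\theta^*}\{h^2\le0\}$, and only negative states can contribute finite terms to $w^1$. True likelihood ratios are at most $2$. Hence $w^1\ge K_{\theta^*}\{h^2\le0\}-\log2+11\ge w^2$.

Otherwise some negative state $\theta'$ has $u_{\theta'}\ge-11$. Obtain $\nu$ from $\mu_{\theta^*}$ by mixing the distribution of $y'$ with a point mass on $\theta'$ of weight $13/M$. Then $h^2(\nu)<0$, while $h^1(\mu_{\theta^*})>0$. So $w^2\le\mathrm{KL}(\nu,\mu_{\theta^*})$, which tends to zero as $M\to\infty$.

In $w^1$, the term for $\theta$ is at least one if $u_\theta\le-1$. If $u_\theta>-1$, then $\sigma_\theta h^1(\nu')\le0$ requires $\nu'(y=\theta'')-\nu'(y=\theta)\le0.102$ for some $\theta''\ne\theta$. The true value of this difference is $0.2$. Thus $w^1$ is bounded below by a positive constant independent of $M$, $u$, and the pair. So $w^1\ge w^2$ when $M$ is large. By Theorem 4, all three statements hold for almost every pair.

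**A three-act reversal.** Let $q_\theta=\hat\mu^1_\theta(3,3)^T$, so that $q_1,q_2\ge e^{-0.01T}$ and $q_3\le e^{-9.99T}$. Take the acts with prior-weighted payoffs
$$\pm(1/q_1,\,-1/q_2,\,0)\qquad\text{and}\qquad e^{-T}(2/q_1,\,0,\,-1/q_3).$$
After $T$ copies of the signal $(3,3)$, agent 1 strictly prefers the third act. This sequence has probability $15^{-T}$ in state 3. Hence $W^1_T\le4e^{0.01T}-e^{6T}$.

If agent 2's perceived likelihoods of a sequence are $q'$, she chooses the third act only if $|q_1'/q_1-q_2'/q_2|\le2e^{-T}q_1'/q_1$. For large $T$, this requires
$$|\log(q_1'/q_2')-\log(q_1/q_2)|\le4e^{-T}.$$
For each of the at most $(T+1)^9$ types, the expression inside the absolute value is linear in the log-likelihoods, with some coefficient at least one. The pairs satisfying the inequality therefore have measure $O(e^{-T})$.

By the Borel–Cantelli lemma, for almost every pair and all large $T$, agent 2 never chooses the third act. Then $W^2_T\ge-2e^{0.01T}>W^1_T$. □
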